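# A Density-Free Proof of the Unconditional Representation of the Conditional Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling with a score-based diffusion model requires the score of the noised posterior. For linear inverse problems on a separable Hilbert space, Schneider, Duong, Lassas, de Hoop and Helin showed that this conditional score is an affine transformation of a single unconditional score. Their proof compares Gaussian measures through Radon–Nikodym derivatives and requires the prior to be concentrated on a Cameron–Martin space. We give a short proof that uses no densities. A linear change of variables turns the diffused state and the measurement into a noisy copy of the unknown and an independent residual, which can be dropped from the conditioning. The argument is the same in every dimension and proves the identity for every prior.

## 1 Introduction

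In a Bayesian inverse problem, a prior on the unknown and a model of the measurement determine a posterior distribution (Stuart, 2010). Score-based diffusion models (SDMs) sample from such a distribution by reversing a process that gradually adds noise (Song et al., 2021). The reverse drift contains the *conditional score*, a function of both the diffused state and the measurement.

Schneider et al. (2025) showed that these two arguments can be merged when the forward map is linear and the noise is Gaussian. Their main theorem (Theorem 3.7 there) is the *unconditional representation of the conditional score (UCoS)*. It expresses the conditional score through the score of the prior convolved with one task-dependent Gaussian measure. The latter score can be learned before any data are collected.

In finite dimensions, UCoS follows by completing a square in a product of Gaussian densities. A function space has no Lebesgue measure, so this calculation must be carried out relative to Gaussian reference measures. Constructing and comparing the resulting densities takes up most of the original proof and is the source of its support assumption.

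We work with the random variables instead. The measurement and the rescaled diffused state are two noisy observations of the same unknown. Applying the forward map to the second and subtracting it from the first cancels the unknown. One covariance computation then shows that this residual is independent of everything needed for denoising.

### 1.1 Related work

We use the infinite-dimensional score of Pidstrigach et al. (2024) and its conditional version due to Baldassari et al. (2023). The only earlier proof of UCoS in function space that we know is in Appendix B of Schneider et al. (2025). The theorem is restated, still under the Cameron–Martin assumption, by Schneider et al. (2026) and in the survey of Duong (2026). In $\mathbb R^n$, Mammadov et al. (2026, Theorem 1 and Proposition 3) obtain the identity for general Gaussian interpolants, again by completing the square. They also compute the law of the merged variable and point out that it is a sufficient statistic.

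The decomposition we use is classical. It is the independence of the generalized least squares estimator and the residual in a Gaussian linear model, written with the gain of Kalman (1960). Sufficiency in such models is studied by Drygas (1983) and Müller (1987), and in continuous time by Ibarrola and Pérez-Palomares (2008). The same decomposition underlies Matheron's rule for conditioning Gaussian processes (Wilson et al., 2021). Our contribution is the observation that, applied to the two noises alone, it proves UCoS in function space.

### 1.2 Main contribution

The argument has two parts.

- In Lemma 3.1 we split the diffusion noise and the measurement noise into two independent Gaussian variables. One of them is the task-dependent noise of UCoS.
- In Theorem 3.3 we deduce the identity of Schneider et al. (2025, Theorem 3.7), with no support or moment assumption on the prior.

Both proofs are given in full in Appendix B. They rest on two elementary facts, recalled with proofs in Appendix A: uncorrelated jointly Gaussian variables are independent, and independent information does not change a conditional law.

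## 2 Background

### 2.1 Diffusion models on a Hilbert space

Let $H$ be a real separable Hilbert space, let $\mu$ be a Borel probability measure on $H$, and let $\mathcal C:H\to H$ be self-adjoint, nonnegative and trace class. The forward diffusion is the Ornstein–Uhlenbeck process

$$
dX_t=-\tfrac12X_t\,dt+\mathcal C^{1/2}dB_t,\qquad X_0\sim\mu,
$$

where $B$ is a cylindrical Wiener process independent of $X_0$. Multiplying by $e^{t/2}$ and integrating gives

$$
U_t:=e^{t/2}X_t=X_0+W_t,\qquad W_t\sim\mathcal N(0,Q_t),\qquad Q_t:=(e^t-1)\mathcal C, \tag{1}
$$

with $W_t=\int_0^te^{\tau/2}\mathcal C^{1/2}dB_\tau$. We need nothing else about the process.

### 2.2 Linear inverse problems and the conditional score

The measurement is

$$
Y=AX_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Gamma), \tag{2}
$$

where $A:H\to\mathbb R^m$ is bounded and linear, $\Gamma$ is symmetric positive definite, and $\epsilon$ is independent of $(X_0,B)$. We write $\mu^y$ for the posterior given $Y=y$ and $\mathscr L(\cdot)$ for the law of a random variable. For $t>0$, put

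$$
\lambda(t)=\big(e^{t/2}-e^{-t/2}\big)^{-1}=\frac{e^{t/2}}{e^t-1}.
$$

**Definition 2.1.** The conditional score at time $t>0$ is

$$
\begin{aligned}
s(x,t;\mu^y)&=-\frac{1}{1-e^{-t}}\Big(x-e^{-t/2}\,\mathbb E(X_0\mid X_t=x,Y=y)\Big)\\
&=\lambda(t)\Big(\mathbb E(X_0\mid X_t=x,Y=y)-e^{t/2}x\Big).
\end{aligned} \tag{3}
$$

**Remark 2.2.** Conditional expectations are understood as means of conditional laws, which agrees with the usual definition when $\mu$ has a first moment. The conditional means in this paper exist for every $\mu$; see Appendix A.2.

## 3 UCoS through independence

### 3.1 The idea in one dimension

Take $H=\mathbb R$, $A=\mathcal C=\Gamma=1$ and $t=\log2$. Then $U_t=X_0+W_t$ and $Y=X_0+\epsilon$ are two readings of $X_0$ with independent standard normal errors. Knowing both readings is the same as knowing their average and their difference,

$$
\frac{U_t+Y}{2}=X_0+\frac{W_t+\epsilon}{2},\qquad Y-U_t=\epsilon-W_t .
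$$

The variables $X_0$, $W_t+\epsilon$ and $\epsilon-W_t$ are independent, so the difference can be discarded. Estimating $X_0$ from both readings therefore amounts to denoising one reading with noise variance $1/2$, whatever the prior. The general proof replaces this average by a weighted one.

### 3.2 The identity in function space

For $t>0$, define

$$
C_t=AQ_tA^*+\Gamma,\qquad K_t=Q_tA^*C_t^{-1}. \tag{4}
$$

The $m\times m$ matrix $C_t$ is invertible because $C_t\ge\Gamma$. The two operators appearing in UCoS are

$$
\begin{aligned}
\Sigma_t&=(e^t-1)\mathcal C-(e^t-1)^2\mathcal CA^*C_t^{-1}A\mathcal C=Q_t-K_tAQ_t,\\
R_t&=(e^t-1)I-(e^t-1)^2\mathcal CA^*C_t^{-1}A=(e^t-1)(I-K_tA).
\end{aligned} \tag{5}
$$

The difference and the averaged noise of Section 3.1 become

$$
D_t=Y-AU_t=\epsilon-AW_t,\qquad Z_t=W_t+K_tD_t. \tag{6}
$$

**Lemma 3.1.** *For $t>0$, the variables $X_0$, $Z_t$ and $D_t$ are mutually independent, and $Z_t\sim\mathcal N(0,\Sigma_t)$. In particular, $\Sigma_t$ is the covariance of a Gaussian measure on $H$.*

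**Definition 3.2** (Schneider et al., 2025). Let $\widetilde X_0\sim\mu$, and let $\widetilde X_t$ be the sum of $\widetilde X_0$ and an independent $\mathcal N(0,\Sigma_t)$ variable. The task-dependent score $\tilde s$ and its affine transformation $r$ are

$$
\begin{aligned}
\tilde s(z,t;\mu)&=\mathbb E(\widetilde X_0\mid\widetilde X_t=z)-z,\\
r(\zeta,t;\mu)&=\tilde s(R_t\zeta,t;\mu)+R_t\zeta .
\end{aligned} \tag{7}
$$

Neither function depends on the measured value $y$. We can now state the main result.

**Theorem 3.3.** *Let $\mu$ be any Borel probability measure on $H$, let $t>0$, and set*

$$
\xi_t(x,y)=\mathcal CA^*\Gamma^{-1}y+\lambda(t)x .
$$

*Then, for any Borel versions of $s$ and $\tilde s$,*

$$
s(x,t;\mu^y)=\lambda(t)\Big(r\big(\xi_t(x,y),t;\mu\big)-e^{t/2}x\Big) \tag{8}
$$

*for $\mathscr L(X_t,Y)$-almost every $(x,y)\in H\times\mathbb R^m$.*

Theorem 3.7 of Schneider et al. (2025) is the special case $\mu(H_{\mathcal C})=1$, where $H_{\mathcal C}=\mathcal C^{1/2}H$ is the Cameron–Martin space.

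**Remark 3.4.** The displayed definition of $R_t$ in that paper has a plus sign before the second term. This is a misprint. Its Lemma B.1(b) and its formula for $R_t^{-1}$ correspond to the minus sign in (5), as does the restatement by Duong (2026).

The sign is forced by the example of Section 3.1 with $\mu=\mathcal N(0,1)$. There $\xi_t(X_t,Y)=U_t+Y$ and $\mathbb E(X_0\mid X_t,Y)=(U_t+Y)/3$, while $r(\zeta,t;\mu)=2R_t\zeta/3$. Hence (8) requires $R_t=1/2$, which is the value in (5). The plus sign would give $3/2$.

**A Gaussian prior outside the Cameron–Martin space.** Suppose that $H$ is infinite-dimensional and $\mathcal C$ is injective, with eigenpairs $(c_k,e_k)$. Let $\mu=\mathcal N(0,\mathcal C)$ be the stationary law of the diffusion. The series $\sum_kc_k^{-1}\langle X_0,e_k\rangle^2$ is a sum of squares of independent standard normal variables, so it diverges almost surely. Thus $\mu(H_{\mathcal C})=0$. The original theorem excludes this prior, and Theorem 3.3 covers it.

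### 3.3 Comparison with the density argument

The proof in Appendix B of Schneider et al. (2025) has four main stages.

1. It writes both conditional means as ratios of integrals of Gaussian Radon–Nikodym derivatives (Lemma B.5).
2. It identifies the ranges and Cameron–Martin spaces of $Q_t$ and $\Sigma_t$, and proves that the two Gaussian measures are equivalent by the Feldman–Hájek theorem (Lemma B.6).
3. It relates the two Cameron–Martin inner products and extends this relation by the white noise mapping (Lemma B.6(iv) and Corollary B.7).
4. It matches the integrands using the Cameron–Martin formula and Bayes' theorem (Proposition B.3).

Here these four stages are replaced by the equation $\operatorname{Cov}(Z_t,D_t)=0$ and the removal of $D_t$ from the conditioning. Two auxiliary facts are common to both proofs: the law of the merged variable (their Lemma B.4) and its expression as $R_t\xi_t$ (their Lemma B.8). We derive each in one line. No operator on $H$ is inverted.

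## 4 Conclusion and limitations

UCoS holds because the residual $Y-e^{t/2}AX_t$ is independent of the pair formed by the unknown and the merged observation. This is a property of the two Gaussian noises, which explains why the prior and the dimension play no role.

Our result concerns the score identity at each positive time. Time reversal down to $t=0$ and the sampling error estimate of Schneider et al. (2025, Theorem 4.1) are separate results with their own regularity assumptions, and we do not revisit them. The proof uses linearity to cancel $X_0$ in (6), and Gaussianity to pass from zero covariance to independence. It does not address nonlinear forward maps or non-Gaussian noise.

## Appendix A. Probability on Hilbert spaces

The material in this appendix is standard; see Da Prato and Zabczyk (2014) for background. All random variables take values in real separable Hilbert spaces.

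### A.1 Gaussian random variables

A random variable is Gaussian if each continuous linear functional of it is a real Gaussian variable, possibly constant. A pair of independent Gaussian variables is Gaussian, and so is any bounded linear image of a Gaussian variable.

For a centred Gaussian pair $(F,G)$, define $\operatorname{Cov}(F,G)h=\mathbb E[\langle G,h\rangle F]$. This operator is additive in each argument and satisfies

$$
\operatorname{Cov}(G,F)=\operatorname{Cov}(F,G)^*,\qquad
\operatorname{Cov}(L_1F,L_2G)=L_1\operatorname{Cov}(F,G)L_2^*
$$

for bounded linear maps $L_1,L_2$.

**Lemma A.1.** *If $(F,G)$ is centred Gaussian and $\operatorname{Cov}(F,G)=0$, then $F$ and $G$ are independent.*

*Proof.* For all $f$ and $g$, the variance of the Gaussian variable $\langle F,f\rangle+\langle G,g\rangle$ is the sum of the variances of its two terms. Hence

$$
\mathbb E\,e^{i\langle F,f\rangle+i\langle G,g\rangle}=\mathbb E\,e^{i\langle F,f\rangle}\;\mathbb E\,e^{i\langle G,g\rangle}.
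$$

Characteristic functionals determine laws, so $\mathscr L(F,G)=\mathscr L(F)\otimes\mathscr L(G)$. ∎

### A.2 Conditional laws

A conditional law of $F$ given $V$ is a probability kernel $\kappa$ such that $\kappa(V,S)=\mathbb P(F\in S\mid V)$ almost surely for each Borel set $S$. It exists and is determined $\mathscr L(V)$-almost everywhere by $\mathscr L(F,V)$. Up to null sets, the random measure $\mathscr L(F\mid V):=\kappa(V,\cdot)$ depends on $V$ only through $\sigma(V)$.

We set $\mathbb E(F\mid V=v)=\int z\,\kappa(v,dz)$. This mean exists almost everywhere whenever $F-h(V)$ is integrable for some Borel map $h$, because then

$$
\int\|z\|\,\kappa(V,dz)\le\|h(V)\|+\mathbb E\big(\|F-h(V)\|\,\big|\,V\big)<\infty\quad\text{a.s.}
$$

Since $X_0-e^{t/2}X_t$ and $\widetilde X_0-\widetilde X_t$ are Gaussian, the means in (3) and (7) exist for every prior.

**Lemma A.2.** *If $D$ is independent of $(F,V)$, then $\mathscr L(F\mid V,D)=\mathscr L(F\mid V)$ almost surely.*

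*Proof.* Let $\kappa$ be a conditional law of $F$ given $V$. For Borel sets $S,S_1,S_2$, independence gives

$$
\begin{aligned}
\mathbb P(F\in S,\,V\in S_1,\,D\in S_2)
&=\mathbb E\big[\kappa(V,S)\mathbf 1_{S_1}(V)\big]\,\mathbb P(D\in S_2)\\
&=\mathbb E\big[\kappa(V,S)\mathbf 1_{S_1\times S_2}(V,D)\big].
\end{aligned}
$$

Rectangles form a generating $\pi$-system, so $\kappa(V,S)=\mathbb P(F\in S\mid V,D)$ almost surely. ∎

## Appendix B. Proofs for Section 3

Fix $t>0$ and omit the subscript from $U,W,Q,K,D,Z$. Both proofs use the relation $KC_t=QA^*$, which is the definition of $K$.

### B.1 Proof of Lemma 3.1

By (6), the pair $(Z,D)$ is a bounded linear image of $(W,\epsilon)$. It is therefore centred Gaussian and independent of $X_0$. Since $D=\epsilon-AW$, we have $\operatorname{Cov}(W,D)=-QA^*$ and $\operatorname{Cov}(D,D)=C_t$. With $Z=W+KD$, this gives

$$
\operatorname{Cov}(Z,D)=-QA^*+KC_t=0,
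$$

so $Z$ and $D$ are independent by Lemma A.1. Finally,

$$
\operatorname{Cov}(Z,Z)=\operatorname{Cov}(Z,W)+\operatorname{Cov}(Z,D)K^*=Q-KAQ=\Sigma_t. \qquad\blacksquare
$$

### B.2 Proof of Theorem 3.3

Definition 3.2 involves only the joint law of $(\widetilde X_0,\widetilde X_t)$. By Lemma 3.1, we may therefore take

$$
\widetilde X_0=X_0,\qquad \widetilde X_t=X_0+Z=U+KD .
$$

**Dropping the residual.** The pairs $(U,Y)$ and $(\widetilde X_t,D)$ are continuous functions of each other:

$$
D=Y-AU,\quad \widetilde X_t=U+KD;\qquad\quad U=\widetilde X_t-KD,\quad Y=D+AU .
$$

Thus $\sigma(X_t,Y)=\sigma(\widetilde X_t,D)$. By Lemma 3.1, $D$ is independent of $(X_0,\widetilde X_t)$. Lemma A.2 and (7) now give, almost surely,

$$
\mathbb E(X_0\mid X_t,Y)=\mathbb E(X_0\mid\widetilde X_t,D)=\mathbb E(X_0\mid\widetilde X_t)=\tilde s(\widetilde X_t,t;\mu)+\widetilde X_t. \tag{9}
$$

**Identifying the argument.** Expanding $C_t$ in $KC_t=QA^*$ gives $K\Gamma=(I-KA)QA^*$. Moreover, $(e^t-1)\,\xi_t(X_t,Y)=U+QA^*\Gamma^{-1}Y$. Hence, by (5),

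$$
R_t\,\xi_t(X_t,Y)=(I-KA)\big(U+QA^*\Gamma^{-1}Y\big)=(I-KA)U+KY=\widetilde X_t .
$$

By (7), the right-hand side of (9) is therefore $r(\xi_t(X_t,Y),t;\mu)$. Substituting into (3) shows that (8) holds almost surely at $(x,y)=(X_t,Y)$, which is the assertion. ∎
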